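# Unknown input observers with the minimal number of sensors for coupled semilinear wave PDE systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many sensors are needed to estimate, in real time, the state of $n$ coupled one-dimensional semilinear wave equations driven by $m$ unknown inputs. The linear part has constant coefficients, the inputs have known $H^1$ profiles and obey no bound, and the nonlinearity is a known pointwise Lipschitz function of the displacement. For every Lipschitz constant and every decay rate, we construct $n$ boundary sensors and $m$ weighted averages that admit an exponentially convergent observer. Its error bound is independent of the unknown inputs and is robust to square integrable noise. No damping is required. For large Lipschitz constants, fewer than $n+m$ continuous, time-invariant, memoryless sensors cannot serve the whole class of nonlinearities. If the essential growth bound of the linear part is negative, local averages can replace the boundary sensors, with a rate limited by that bound. In several space dimensions, with Dirichlet conditions and $H_0^1$ profiles, the flux on a multiplier part of the boundary and $2m$ averages suffice.

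## 1. Introduction

Cables, shafts and other vibrating structures are often monitored by a few sensors while forces of unknown size act on them. An unknown input observer (UIO) must recover the present state from these measurements, with an error bound that does not depend on the forces. For linear ordinary differential equations, Hautus [11] characterized when this is possible. For partial differential equations (PDEs), sufficient conditions are available for abstract linear systems [7] and for semilinear transport equations with dynamic boundary conditions [6]. Boundary disturbances of wave equations are estimated in [19].

Ghaderi and Jacob [10] studied $n$ coupled semilinear wave equations with unknown inputs inside the domain. Their observer receives $n$ boundary signals and an averaged output with a feedthrough term. Its design equations, which the authors themselves call restrictive, imply that the unknown forcing can be read off the output directly. Its matrix inequalities require damping and a sufficiently small Lipschitz constant. This raises a basic question: which sensors, and how many, make a UIO possible when the forcing is not measured and the nonlinearity is large?

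More is known when there are no unknown inputs. Boundary observers based on matrix inequalities tolerate a limited Lipschitz constant [9]. In one dimension, smallness can be avoided by integrating sideways from boundary data [17, 20]. In any dimension, Carleman-weighted least squares give convergent iterations for inverse and control problems [2, 4, 16]. These methods do not allow an arbitrary unknown time-dependent source. In the theory of determining functionals, the usual bounds on the number of sensors grow with the nonlinearity [3]. Much smaller numbers are known for one-dimensional parabolic equations [14] and, with nonlinear functionals, for autonomous parabolic equations [13]. There, too, the solutions being compared have the same forcing. We know of no earlier UIO for wave systems that allows arbitrary Lipschitz constants and interior input profiles with a fixed number of sensors.

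The contributions are as follows. They concern the system of [10], with $m$ arbitrary linearly independent $H^1$ input profiles and a pointwise Lipschitz nonlinearity. In contrast to [10], the sensors are part of the design.

(i) For every Lipschitz constant and decay rate, $n+m$ explicit linear sensors admit a robust exponential UIO that does not differentiate the outputs (Theorem 4.2).

(ii) All $n+m$ sensors can be spatial averages for every rate below $-\omega_{\rm ess}$, where $\omega_{\rm ess}$ is the essential growth bound of the linear part. No finite family of bounded linear sensors gives a robust UIO with a higher rate (Theorem 4.3).

(iii) For large Lipschitz constants, $n+m$ is the exact minimum among continuous, time-invariant, memoryless sensors (Theorem 6.1). For nonlocal nonlinearities no fixed number suffices. With any fixed number of linear sensors, the worst-case $H_\infty$ level grows at least exponentially in the square root of the Lipschitz constant (Theorem 5.1).

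(iv) In several dimensions, with Dirichlet conditions and $H^1_0$ profiles, the flux on a multiplier part of the boundary and $2m$ averages suffice (Theorem 7.1).

In finite dimensions, an input $Fd$ drops out of the derivative of a Lyapunov function $e^\top Pe$ when $F^\top Pe$ vanishes; this is the matching condition used in [5]. We impose such a condition on a Carleman multiplier. The difficulty is that the multiplier of a real-time estimate changes with time, whereas the sensors do not. In Section 7 this costs two sensors per input. In one dimension, a factorization of the wave operator gives a multiplier that changes only by a scalar factor, and one sensor per input is enough.

## 2. Problem statement

We consider, for $x\in(0,1)$ and $t>0$,

$$
\begin{aligned}
w_{tt}&=Aw_{xx}-Bw_t+f(x,t,w)+F(x)d(t)+h(x,t),\\
w_x(0,t)&=C_1w_t(0,t),\qquad w_x(1,t)=0,\\
y(t)&=\mathcal Cz(t)+\nu(t).
\end{aligned}\tag{2.1}
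$$

Here $w(x,t)\in\mathbb R^n$, and the state is $z=(w,w_t)\in X=H^1(0,1)^n\times L^2(0,1)^n$. The map $\mathcal C$ describes the sensors. The unknown input $d(t)\in\mathbb R^m$, the unmodelled force $h(\cdot,t)\in L^2(0,1)^n$ and the noise $\nu$ are locally square integrable in time. We write $|\cdot|$ for Euclidean and induced matrix norms, and $\|\cdot\|$ for the $L^2$ norm of a function over its domain. The following assumptions hold in Sections 2–6.

**(A1)** $A$ is symmetric positive definite, $\Lambda=A^{1/2}$, and $I+\Lambda C_1$ is invertible. The matrix $B$ is arbitrary.

**(A2)** $F\in H^1((0,1);\mathbb R^{n\times m})$, and its columns are linearly independent functions.

**(A3)** $f$ is known and measurable, $f(\cdot,\cdot,0)$ is square integrable on bounded time intervals, and $|f(x,t,a)-f(x,t,b)|\le\gamma|a-b|$ for some $\gamma>0$.

The stiffness term and the known input of [10] are included in $f$. We write $f(w)$ for $f(x,t,w(x,t))$. Condition (A3) is pointwise, whereas [10] assumes Lipschitz continuity on $L^2$; Remark 6.2 shows that this difference matters.

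**Definition 2.1.** A *robust UIO of rate $\alpha>0$* is a causal map from an initial guess $\hat z_0\in X$ and the output $y$ to an estimate $\hat z$ with the following property. There is a constant $C$ such that, for all $z(0),\hat z_0,d,h,\nu$ and almost every $t$,

$$
\|\hat z(t)-z(t)\|_X\le C\Big[e^{-\alpha t}\|\hat z_0-z(0)\|_X+|\nu(t)|+\Big(\int_0^te^{-2\alpha(t-s)}\big(\|h(\cdot,s)\|^2+|\nu(s)|^2\big)ds\Big)^{1/2}\Big].\tag{2.2}
$$

We need one standard well-posedness result.

**Lemma 2.2.** For $z_0\in X$, $r=(r_1,r_2)\in L^1(0,T;X)$ and $b\in L^2(0,T)^n$, the problem

$$
w_t=v+r_1,\quad v_t=Aw_{xx}-Bv+r_2,\quad w_x(0,t)=C_1v(0,t)+b(t),\quad w_x(1,t)=0
$$

has a unique solution $(w,v)\in C([0,T];X)$ with initial value $z_0$. Its norm in this space, and the $L^2(0,T)$ norms of the traces of $v$ and $w_x$ at $x=0,1$, are at most

$$C_T\big(\|z_0\|_X+\|r\|_{L^1(0,T;X)}+\|b\|\big),$$

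where $C_T$ is nondecreasing in $T$.

Indeed, $v\mp\Lambda w_x$ solve a symmetric hyperbolic system with velocity matrices $\pm\Lambda$. By (A1), the boundary conditions determine the incoming variables from the outgoing ones, so the method of characteristics applies; see [1, Appendix A]. The integrations by parts below extend from regular solutions to these solutions by density. By contraction, (2.1) has a unique global solution.

Let $e^{t\mathcal A}$ be the semigroup obtained for $r=0$, $b=0$. Its essential growth bound is

$$\omega_{\rm ess}=\lim_{t\to\infty}t^{-1}\log\|e^{t\mathcal A}\|_{\rm ess},$$

where $\|\cdot\|_{\rm ess}$ is the distance to the compact operators.

## 3. Observer design

### 3.1. The sensors

Since $\Lambda$ is positive definite, the equation $\Lambda K+K\Lambda=B\Lambda$ has a unique solution $K$. Put $N=B-K$, so that $\Lambda K=N\Lambda$. Then

$$
U=w_t-\Lambda w_x+Kw\tag{3.1}
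$$

satisfies

$$
U_t+\Lambda U_x+NU=w_{tt}-Aw_{xx}+Bw_t+NKw.\tag{3.2}
$$

For parameters $\lambda,\kappa>0$, set

$$\varphi(x)=\tfrac\lambda2(2-x)^2,\qquad \rho=e^{2\varphi},\qquad \Gamma=\int_0^1\rho F^\top F\,dx.$$

The matrix $\Gamma$ is invertible by (A2). We use the $n+m$ scalar sensors

$$
y_0=w_t(0,t)+\kappa w(0,t),\qquad
y_1=\ell z:=\Gamma^{-1}\int_0^1\rho F^\top(w_t-\Lambda w_x+Kw)\,dx.\tag{3.3}
$$

With $\mathcal Bd=(0,Fd)$ we have $\ell\mathcal B=I$.

### 3.2. Elimination of the unknown input

A *trajectory* on $[0,T]$ is a solution $z=(w,w_t)$ of the linear equation

$$w_{tt}-Aw_{xx}+Bw_t=g+Fd$$

with the boundary conditions of (2.1), together with its square integrable data $g(x,t)$ and $d(t)$. For a trajectory, $y$ denotes the noise-free output. Solutions of (2.1) are trajectories with $g=f(w)+h$.

Testing (3.2) with $\rho F$ shows that $y_1\in H^1(0,T)^m$ and $d=\dot y_1+\theta$, where

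$$
\Gamma\theta=\big[\rho F^\top\Lambda U\big]_{x=0}^{1}-\int_0^1(\rho F)_x^\top\Lambda U\,dx+\int_0^1\rho F^\top(NU-NKw-g)\,dx.\tag{3.4}
$$

As in the classical UIO construction (compare [6]), put

$$\zeta=z-\mathcal By_1=(w,v),\qquad v=w_t-Fy_1.$$

Then $\ell\zeta=0$ and

$$
\begin{aligned}
w_t&=v+Fy_1,& v_t&=Aw_{xx}-B(v+Fy_1)+g+F\theta,\\
w_x(0,t)&=C_1\big(v(0,t)+F(0)y_1\big),& w_x(1,t)&=0,
\end{aligned}\tag{3.5}
$$

where $\theta$ is given by (3.4) with $U=v-\Lambda w_x+Kw+Fy_1$. This closed system contains neither $d$ nor $\dot y_1$.

**Lemma 3.1.** For arbitrary $\zeta(0)\in X$ and square integrable $g,y_1$, the system (3.4)–(3.5) has a unique solution with $\theta\in L^2(0,T)^m$, and

$$
\sup_{[0,T]}\|\zeta\|_X+\|\theta\|\le C_T\big(\|\zeta(0)\|_X+\|g\|+\|y_1\|\big),\tag{3.6}
$$

with $C_T$ nondecreasing in $T$. If $y_1=0$ and $\ell\zeta(0)=0$, then $\zeta$ is a trajectory with $d=\theta$ and $\ell\zeta\equiv0$.

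*Proof.* Given $\theta\in L^2(0,\tau)^m$, solve (3.5) by Lemma 2.2 and insert the solution into (3.4). Since $\|\theta\|_{L^1}\le\sqrt\tau\|\theta\|$, the resulting affine map has Lipschitz constant $O(\sqrt\tau)$. It is a contraction for a small $\tau$ independent of the data. Repeating this finitely many times gives existence, uniqueness and (3.6).

If $y_1=0$, then (3.5) is the equation of a trajectory with $d=\theta$. The identity preceding (3.4) then gives $\frac d{dt}\ell\zeta=d-\theta=0$. ∎

### 3.3. The observer

Let $\mathcal C$ be a family of linear sensors containing $y_1=\ell z$. Suppose that there are constants $T,\delta,M,R>0$ and a continuous weight $W(x,t)>0$ on $[0,1]\times[0,T]$ such that every trajectory satisfies the *window inequality*

$$
2\gamma\|Ww\|\le\mathcal N,\qquad \|\zeta(T)\|_X\le R\,\mathcal N,\qquad
\mathcal N^2=\|Wg\|^2+\delta^2\|\zeta(0)\|_X^2+M^2\|y\|^2.\tag{3.7}
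$$

Let $\mathcal D$ be the Hilbert space of all triples $(g,\zeta(0),y)$ with norm $\mathcal N$. Let $\mathcal D_0$ be the closure of the triples that come from trajectories. By (3.7), the linear maps sending such a triple to $w$ and to $\zeta(T)$ are well defined and extend continuously to $\mathcal D_0$. Compose them with the orthogonal projection onto $\mathcal D_0$, which is a weighted least-squares fit. This gives operators $\mathcal J,\mathcal J_T$ with

$$
2\gamma\|W\mathcal J\xi\|\le\mathcal N(\xi),\qquad\|\mathcal J_T\xi\|_X\le R\,\mathcal N(\xi),\qquad\xi\in\mathcal D.\tag{3.8}
$$

The observer starts from $\hat\zeta_0=(I-\mathcal B\ell)\hat z_0$. On the $k$-th window $[kT,(k+1)T)$, which we identify with $[0,T)$, it performs two steps.

*Prediction.* Solve (3.4)–(3.5) for $\hat\zeta=(\hat w,\hat v)$, with initial value $\hat\zeta_k$, the measured signal $y_1$, and $g=f(\hat w)$. Return
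$$\hat z(t)=\hat\zeta(t)+\mathcal By_1(t).$$

*Correction.* At the end of the window, compute

$$
\bar w=\mathcal J\big(f(\bar w),\hat\zeta_k,y\big),\qquad\hat\zeta_{k+1}=\mathcal J_T\big(f(\bar w),\hat\zeta_k,y\big).\tag{3.9}
$$

The prediction is well posed by Lemma 3.1 and contraction on short intervals. Because (A3) is pointwise,

$$\|W(f(w)-f(w'))\|\le\gamma\|W(w-w')\|.$$

Hence the first equation in (3.9) is a fixed point problem with contraction factor $1/2$. Weighted fixed point schemes of this kind appear in [2, 4, 16]. The observer is causal and stores the output over one window.

**Proposition 3.2.** If (3.7) holds and $2R\delta<e^{-\alpha T}$, this observer is a robust UIO of rate $\alpha$. The constant in (2.2) is the same for all $f$ satisfying (A3).

*Proof.* Let $\epsilon_k=\|\hat\zeta_k-\zeta(kT)\|_X$, and let $n_k$ be the $L^2$ norm of $(h,\nu)$ on the $k$-th window. The plant has the triple $\xi=(f(w)+h,\zeta(kT),y-\nu)$, so

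$$w=\mathcal J\xi,\qquad \zeta((k+1)T)=\mathcal J_T\xi.$$

Let $\bar\xi$ be the triple in (3.9). By (3.8),

$$
\mathcal N(\bar\xi-\xi)\le\gamma\|W(\bar w-w)\|+\delta\epsilon_k+Cn_k\le\tfrac12\mathcal N(\bar\xi-\xi)+\delta\epsilon_k+Cn_k.
$$

Thus $\epsilon_{k+1}\le2R\delta\,\epsilon_k+Cn_k$. Since $2R\delta e^{\alpha T}<1$, iteration and the Cauchy–Schwarz inequality give

$$
\epsilon_k\le e^{-\alpha kT}\epsilon_0+C\Big(\sum_{j<k}e^{-2\alpha(k-j)T}n_j^2\Big)^{1/2}.
$$

For $t$ in the $k$-th window, apply (3.6) to $\hat\zeta-\zeta$ on $[kT,t]$. Gronwall's inequality yields

$$\|\hat\zeta(t)-\zeta(t)\|_X\le C\big(\epsilon_k+\|(h,\nu)\|_{L^2(kT,t)}\big).$$

Finally, $\hat z-z=\hat\zeta-\zeta+\mathcal B\nu_1$, where $\nu_1$ is the noise in $y_1$. This proves (2.2). ∎

## 4. Stability analysis

We derive (3.7) from a Carleman estimate in which the unknown input does not appear. Let $c$ and $\bar c$ be the smallest and largest eigenvalues of $\Lambda$, and put $T_0=8\bar c/c^2$. For $\sigma>0$ and $T\ge T_0$, define

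$$
\psi(t)=\sigma(t-T)-\frac{\lambda c^2}{4}(t-T+T_0)_+^2,\qquad W(x,t)=e^{\varphi(x)+\psi(t)}.
$$

Then

$$
\psi(0)=-\sigma T,\qquad\psi'\le\sigma,\qquad\psi''\ge-\tfrac12\lambda c^2,\qquad\psi'(T)=\sigma-4\lambda\bar c.\tag{4.1}
$$

Moreover $e^\psi\le1$, and the weights $W$, $e^\psi$ and $e^{\sigma(t-T)}$ are equivalent with constants independent of $T$.

**Theorem 4.1.** Let $0<\sigma<\kappa$. There are $\lambda_0,C_0>0$, depending only on $A,B,\sigma$, with the following property. For each $\lambda\ge\lambda_0$ there is $C_\lambda$ such that, for all $T\ge T_0$, every trajectory with outputs (3.3) satisfies

$$
\lambda^3\|Ww\|^2\le C_0\|Wg\|^2+C_\lambda\mathcal E,\tag{4.2}
$$

$$
\|\zeta(T)\|_X^2\le C_\lambda\big(\|Wg\|^2+\mathcal E\big),\tag{4.3}
$$

where $\mathcal E=e^{-2\sigma T}\|\zeta(0)\|_X^2+\|e^\psi y\|^2$.

*Proof.* Constants $C$, and the meaning of "large $\lambda$", depend only on $A,B,\sigma$. Constants $C_\lambda$ may also depend on $\lambda,F,C_1,\kappa$. None depends on $T$. Put

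$$\tilde U=U-Fy_1=v-\Lambda w_x+Kw,\qquad P=W\tilde U,\qquad Q=Ww.$$

*Step 1: the measured end.* We have $\frac d{dt}w(0,t)=y_0-\kappa w(0,t)$ and $\psi'\le\sigma<\kappa$. Hence

$$\|e^\psi w(0,\cdot)\|^2+\|e^\psi w_t(0,\cdot)\|^2\le C_\lambda\mathcal E.$$

Since $w_x(0,t)=C_1w_t(0,t)$, the squared $L^2$ norms of $P$ and $Q$ on $x=0$ are at most $C_\lambda\mathcal E$. The same holds on $t=0$.

*Step 2: the first factor.* By (3.2) and the definition of $y_1$,

$$
\tilde U_t+\Lambda\tilde U_x+N\tilde U=g+NKw-(\Lambda F'+NF)y_1+F\theta,\qquad\int_0^1\rho F^\top\tilde U\,dx=0.
$$

Multiply the equation by $2W^2\tilde U$ and integrate. Because $W^2=e^{2\psi(t)}\rho(x)$, the term containing $\theta$ vanishes. We obtain

$$
\begin{aligned}
&\Big[\int_0^1|P|^2dx\Big]_{t=0}^T+\int_0^T\big[P^\top\Lambda P\big]_{x=0}^1dt+2\iint P^\top\big(\lambda(2-x)\Lambda-\psi'I+N\big)P\\
&\qquad=2\iint P^\top\big(Wg+NKQ-W(\Lambda F'+NF)y_1\big).
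\end{aligned}
$$

If $\lambda c\ge2(\sigma+|N|)$, the third term on the left is at least $\lambda c\|P\|^2$. Young's inequality and Step 1 give

$$
\lambda\|P\|^2+\|P(1,\cdot)\|^2\le\frac C\lambda\big(\|Wg\|^2+\|Q\|^2\big)+C_\lambda\mathcal E.\tag{4.4}
$$

*Step 3: the second factor.* Equation (3.1) becomes

$$
Q_t-\Lambda Q_x-SQ=Z,\qquad S=\psi'I+\lambda(2-x)\Lambda,\qquad Z=P-KQ+WFy_1.
$$

The matrices $S$ and $\Lambda S$ are symmetric. Expanding the square and integrating by parts yields

$$
\begin{aligned}
\|Z\|^2&\ge-2\iint(Q_t-\Lambda Q_x)^\top SQ\\
&=\iint Q^\top(\psi''I+\lambda A)Q-\Big[\int_0^1Q^\top SQ\,dx\Big]_{t=0}^T+\int_0^T\big[Q^\top\Lambda SQ\big]_{x=0}^1dt.
\end{aligned}
$$

By (4.1), $\psi''I+\lambda A\succeq\frac12\lambda c^2I$. For large $\lambda$ we also have $S(x,T)\preceq(\sigma-2\lambda\bar c)I\preceq0$, so the terminal term has the favourable sign. With $Q_1=Q(1,\cdot)$, Step 1 gives

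$$
\tfrac12\lambda c^2\|Q\|^2+\int_0^TQ_1^\top(\psi'\Lambda+\lambda A)Q_1\,dt\le\|Z\|^2+C_\lambda\mathcal E.\tag{4.5}
$$

The remaining boundary term can be negative. To control it, use $w_x(1,t)=0$, which gives $\dot Q_1=\psi'Q_1+Z(1,\cdot)$. Multiplying by $\bar c\,Q_1$ and integrating, we find

$$
-\bar c\int_0^T\psi'|Q_1|^2dt\le\bar c\,\|Q_1\|\,\|Z(1,\cdot)\|+C_\lambda\mathcal E.\tag{4.6}
$$

Since $\psi'\le\sigma$ and $-\bar cI\preceq\Lambda-\bar cI\preceq0$,

$$\psi'(\Lambda-\bar cI)+\lambda A\succeq(\lambda c^2-\sigma\bar c)I.$$

Add (4.5) and (4.6), apply Young's inequality, and absorb the terms containing $K$ for large $\lambda$. This gives

$$
\lambda\|Q\|^2+\lambda\|Q_1\|^2\le C\big(\|P\|^2+\lambda^{-1}\|P(1,\cdot)\|^2\big)+C_\lambda\mathcal E.\tag{4.7}
$$

By (4.4), the right-hand side is at most $C\lambda^{-2}(\|Wg\|^2+\|Q\|^2)+C_\lambda\mathcal E$. Absorbing $\|Q\|^2$ proves (4.2).

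*Step 4: the full state.* Let $\mathcal G=\|Wg\|^2+\mathcal E$. By (4.2), (4.4) and (4.7), the squared norms of $P$, $Q$, $P(1,\cdot)$ and $Q_1$ are at most $C_\lambda\mathcal G$. Formula (3.4) and Step 1 then give $\|e^\psi\theta\|^2\le C_\lambda\mathcal G$.

Put $V=v+\Lambda w_x$. From (3.5) and $v=\frac12(V+\tilde U-Kw)$,

$$
V_t-\Lambda V_x+\tfrac12BV=g+F\theta+(\Lambda F'-BF)y_1-\tfrac12B(\tilde U-Kw),
$$

with inflow value $V(1,t)=\tilde U(1,t)-Kw(1,t)$. The right-hand side and the inflow value have already been estimated. Choose $\beta$ with $2\beta c\ge2\sigma+|B|+1$, multiply by $2e^{2\psi+2\beta x}V$, and integrate. The terms at $x=0$ and $t=T$ are nonnegative, and we obtain $\|e^\psi V\|^2\le C_\lambda\mathcal G$. Therefore

$$\int_0^Te^{2\psi}\|\zeta\|_X^2\,dt\le C_\lambda\mathcal G.$$

Apply (3.6) on $[s,T]$, square, and average over $s\in[T-T_0,T]$. On that interval $e^\psi$ is bounded below independently of $T$, so (4.3) follows. ∎

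The main existence result follows.

**Theorem 4.2.** Let (A1)–(A2) hold and let $0<\alpha<\kappa$. There is $\lambda_*$, depending only on $A,B,\alpha,\kappa$, such that the following holds for every $\gamma>0$ and every $\lambda\ge\lambda_*(1+\gamma^{2/3})$. The $n+m$ sensors (3.3) admit a robust UIO of rate $\alpha$ for every $f$ satisfying (A3).

*Proof.* Fix $\sigma\in(\alpha,\kappa)$. Choose $\lambda_*$ so that $\lambda\ge\lambda_0$ and $\lambda^3\ge16C_0\gamma^2$. Put

$$M^2=\max\{1,C_\lambda/C_0\},\qquad R^2=C_\lambda,\qquad\delta=Me^{-\sigma T}.$$

Theorem 4.1 gives

$$
4\gamma\|Ww\|\le\mathcal N,\qquad\|\zeta(T)\|_X\le R\,\mathcal N.\tag{4.8}
$$

The constants $M$ and $R$ do not depend on $T$. Thus $2R\delta<e^{-\alpha T}$ for large $T$, and Proposition 3.2 applies. ∎

When $h=0$ and $\nu=0$, the input can be recovered as well, at the price of one derivative. If $\hat\theta$ comes from the prediction step, then $\hat d=\dot y_1+\hat\theta$ satisfies $\hat d-d=\hat\theta-\theta$. By (3.6), the $L^2$ norm of this error on the $k$-th window is $O(e^{-\alpha kT})$.

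The next theorem decides when boundary sensors can be avoided.

**Theorem 4.3.** Let (A1)–(A2) hold.

(a) Let $0<\alpha<-\omega_{\rm ess}$ and $\gamma>0$. For every sufficiently large $\lambda$, and then every sufficiently small $\varepsilon>0$, the $n+m$ averages

$$
y_0=\frac1\varepsilon\int_0^\varepsilon w(x,t)\,dx,\qquad y_1=\ell z\tag{4.9}
$$

admit a robust UIO of rate $\alpha$ for every $f$ satisfying (A3).

(b) If finitely many bounded linear functionals on $X$ admit a robust UIO of rate $\alpha$ for $f=0$, then $\alpha\le-\omega_{\rm ess}$.

*Proof.* (a) Fix $\alpha<\sigma<\sigma'<-\omega_{\rm ess}$ and $\kappa>\sigma$. Take $\lambda,W,\delta,R$ as in (4.8). The spectral decomposition above the essential growth bound [8, Corollary IV.2.11 and Theorem V.3.1] gives a finite-rank projection $\Pi$, commuting with the semigroup, such that $G(t)=e^{t\mathcal A}(I-\Pi)$ has norm $O(e^{-\sigma't})$. Hence

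$$
\Big\|G(T)\zeta_0+\int_0^TG(T-t)(0,g(t))\,dt\Big\|_X\le R'\big(\|Wg\|^2+\delta^2\|\zeta_0\|_X^2\big)^{1/2},\tag{4.10}
$$

with $R'$ independent of $T$. Put $R_*=R+2R'+1$ and fix $T$ such that $2R_*\delta<e^{-\alpha T}$. By Proposition 3.2, it suffices to prove (3.7) for the sensors (4.9), with these $T,W,\delta,R_*$ and some $M$.

Suppose that this fails along a sequence $\varepsilon_k\to0$. Taking $M=k$ and normalizing, we obtain trajectories with

$$
\max\big\{2\gamma\|Ww_k\|,\ R_*^{-1}\|\zeta_k(T)\|_X\big\}=1,\qquad
\|Wg_k\|^2+\delta^2\|\zeta_k(0)\|_X^2+k^2\|y_k\|^2\le1.\tag{4.11}
$$

After passing to a subsequence, $g_k\rightharpoonup g$ and $\zeta_k(0)\rightharpoonup\zeta_0$, with $\ell\zeta_0=0$. Let $\zeta=(w,v)$ and $\theta$ solve (3.4)–(3.5) with data $\zeta_0$, $g$ and $y_1=0$. By Lemma 3.1, this is a trajectory with $\ell\zeta=0$. Moreover $\theta_k\rightharpoonup\theta$, and $\zeta_k(t)\rightharpoonup\zeta(t)$ for each $t$, with a uniform bound.

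The embedding $H^1(0,1)\subset C[0,1]$ is compact. By dominated convergence, $w_k\to w$ in $L^2(0,T;C[0,1]^n)$. The local averages in (4.9) therefore converge to $w(0,\cdot)$, and so $w(0,\cdot)=0$. Thus both outputs (3.3) of the limit vanish. By (4.8) and weak lower semicontinuity,

$$\lim_k2\gamma\|Ww_k\|\le\tfrac12,\qquad\|\zeta(T)\|_X\le R.$$

Now use (3.5) to split $\zeta_k(T)-\zeta(T)$ into three contributions.

- The terms containing $y_{1,k}$ contribute $o(1)$, by Lemma 2.2.
- The term $F(\theta_k-\theta)$ contributes $o(1)$, because $\theta\mapsto\int_0^Te^{(T-t)\mathcal A}\mathcal B\theta(t)\,dt$ is a Hilbert–Schmidt operator.
- The data $\zeta_k(0)-\zeta_0$ and $g_k-g$ contribute a part in the range of $\Pi$, which tends to zero, and a remainder of norm at most $2R'$, by (4.10).

Hence $\limsup_k\|\zeta_k(T)\|_X\le R+2R'<R_*$. This contradicts (4.11).

(b) Take $d=0$, $h=0$, $\hat z_0=0$ and $\nu=-\mathcal Cz$. The observer receives the same data as for the zero solution without noise, so $\hat z=0$. Then (2.2) bounds $\|e^{t\mathcal A}z(0)\|_X$, and by continuity it does so for every $t$.

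Let $z_k\rightharpoonup0$ with $\|z_k\|_X\le1$. The functions $\mathcal Ce^{s\mathcal A}z_k$ tend to zero pointwise and boundedly on $[0,t]$. Consequently

$$\limsup_k\|e^{t\mathcal A}z_k\|_X\le Ce^{-\alpha t}.$$

In a Hilbert space, the supremum of the left-hand side over all such sequences is the essential norm. Thus $\omega_{\rm ess}\le-\alpha$. ∎

## 5. $H_\infty$ design

The unknown input does not occur in (2.2), so its attenuation level is zero. It remains to study the gain from $h$ and $\nu$. For $e=\hat z-z$, consider the following requirements.

**(C1)** If $h=0$ and $\nu=0$, then $e$ tends to zero exponentially, for every $d$.

**(C2)** There are constants $\mu,C'$ such that, for all data and all $\tau>0$,

$$
\int_0^\tau\|e\|_X^2\,dt\le\mu^2\int_0^\tau\big(\|h(\cdot,t)\|^2+|\nu(t)|^2\big)dt+C'\|\hat z_0-z(0)\|_X^2.
$$

**Theorem 5.1.** The observers of Theorems 4.2 and 4.3(a) satisfy (C1) and (C2), with a finite $\mu$ common to all $f$ satisfying (A3).

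Conversely, fix a number $q$ of sensors. For all sufficiently large $\gamma$, there is a linear $f$ satisfying (A3) such that every observer that uses $q$ linear functionals of the state and satisfies (C2) has

$$\mu\ge\exp\Big(\frac{\sqrt{\gamma/|A|}}{5(q+1)}\Big).$$

*Proof.* Condition (C1) is contained in (2.2). Squaring and integrating (2.2) gives (C2) with $\mu^2=3C^2(1+\frac1{2\alpha})$.

For the converse, put $k=\sqrt{\gamma/|A|}$ and $J=q+1$. Divide $(0,1)$ into $J$ equal cells with centres $x_j$. On the $j$-th cell set

$$s_j(x)=\operatorname{sech}\big(k(x-x_j)\big),\qquad p=k^2(2s_j^2-1).$$

Then $s_j''+ps_j=0$ on that cell, and $f=p(x)Aw$ satisfies (A3). Let $\chi_j$ be $s_j$ times a fixed smooth cutoff that is supported in the cell and equals one for $|x-x_j|\le1/(4J)$. For large $k$,

$$\|\chi_j''+p\chi_j\|\le C_Jke^{-k/(4J)},\qquad\|\chi_j\|\ge k^{-1/2}.$$

Fix a unit vector $a\in\mathbb R^n$. Some nonzero combination $w_*$ of the $q+1$ functions $\chi_ja$ satisfies $\mathcal C(w_*,0)=0$. It is an equilibrium for $d=0$ and $h=-A(w_*''+pw_*)$.

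For $\hat z_0=0$ and $y=0$, condition (C2) applied to the zero solution forces $\hat z=0$. Applying (C2) to $w_*$ and letting $\tau\to\infty$ gives $\mu\ge\|w_*\|/\|h\|$. Since the $\chi_j$ have disjoint supports, this ratio is at least a constant times $k^{-3/2}e^{k/(4J)}$. It exceeds $e^{k/(5J)}$ for large $k$. ∎

## 6. The minimal number of sensors

Sensors must separate equilibria. This principle gives lower bounds for determining functionals in [13]. Here each unknown input can add a dimension to the set of equilibria. We allow any continuous sensor map

$$\mathcal C:H^2(0,1)^n\times H^1(0,1)^n\times\mathbb R^m\to\mathbb R^q,\qquad y=\mathcal C(w,w_t,d).\tag{6.1}$$

This includes point sensors, nonlinear sensors and sensors with feedthrough.

**Theorem 6.1.** Let (A1)–(A2) hold. There are $\gamma_0=\gamma_0(A,F)$ and a linear $f$ satisfying (A3) with constant $\gamma_0$ for which the following holds. Every map (6.1) with $q<n+m$ takes the same value at two distinct equilibrium states with their constant inputs. In particular, it admits no convergent observer, even without noise.

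Consequently, for every $\gamma\ge\gamma_0$, the least number of sensors that admit a UIO for every $f$ satisfying (A3) is exactly $n+m$. If $F$ is constant, one may take $f(w)=\pi^2Aw$ and $\gamma_0=\pi^2|A|$.

*Proof.* We first construct smooth scalar functions $\chi\ne0$ and $p$ with

$$
\chi''+p\chi=0,\qquad\chi'(0)=\chi'(1)=0,\qquad\int_0^1\chi F\,dx=0.\tag{6.2}
$$

For constant $F$, take $\chi=\cos\pi x$ and $p=\pi^2$.

In general, let $g_1,\dots,g_r$ be a basis of the span of the entries of $F$. By the Hobby–Rice theorem [12], there is a step function $s$, with values $\pm1$ and at most $r$ jumps, that is orthogonal to every $g_j$. By linear independence, there are smooth functions $\beta_i$, supported away from the jumps and the endpoints, with $\int\beta_ig_j=\delta_{ij}$.

Replace each jump of $s$ by a smooth transition of width $\eta$ that has one zero and is affine near it. Call the result $s_\eta$, and set

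$$\chi=s_\eta-\sum_j\Big(\int_0^1s_\eta g_j\,dx\Big)\beta_j.$$

For small $\eta$, the sum has modulus less than $1/2$ and is supported where $|s_\eta|=1$. Thus $\chi$ is orthogonal to all $g_j$, constant near the endpoints, and affine near each of its zeros. The function $p=-\chi''/\chi$ extends smoothly across these zeros, which proves (6.2).

Take $f=p(x)Aw$ and $\gamma_0=|A|\max|p|$. The equilibria with constant input $d$ solve

$$w''+pw=-A^{-1}Fd,\qquad w'(0)=w'(1)=0.$$

The kernel of the scalar Neumann problem is spanned by $\chi$. By (6.2) and the Fredholm alternative, every $d\in\mathbb R^m$ gives an $n$-dimensional affine space of solutions. The pairs $(w,d)$ therefore form a vector space of dimension $n+m$.

If $q<n+m$, the Borsuk–Ulam theorem on the unit sphere of this space gives a nonzero pair with

$$\mathcal C(w,0,d)=\mathcal C(-w,0,-d).$$

Here $w\ne0$, since $w=0$ would imply $Fd=0$ and hence $d=0$. No estimate can converge to both $(w,0)$ and $(-w,0)$. Theorem 4.2 supplies the matching upper bound. ∎

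**Remark 6.2.** The pointwise condition (A3) cannot be replaced by Lipschitz continuity on $L^2$. Let $\Pi_J$ be the orthogonal projection onto the span of $\cos j\pi x$, $0\le j\le J$, in each component. The map $f(w)=-A(\Pi_Jw)_{xx}$ has Lipschitz constant $\pi^2J^2|A|$ on $L^2$. For $d=0$, every element of the range of $\Pi_J$ is an equilibrium. The same argument shows that this larger class needs at least

$$n\Big(1+\Big\lfloor\pi^{-1}\sqrt{\gamma/|A|}\Big\rfloor\Big)$$

sensors.

## 7. Several space dimensions

Let $\Omega$ be a bounded smooth domain in a Euclidean space. Consider

$$
w_{tt}=A\Delta w-Bw_t+f(x,t,w)+F(x)d(t)+h,\qquad w|_{\partial\Omega}=0,\tag{7.1}
$$

on $X=H_0^1(\Omega)^n\times L^2(\Omega)^n$. Fix $x_0\notin\overline\Omega$, let $\mathbf n$ be the outer normal, and put

$$\Sigma=\{x\in\partial\Omega:(x-x_0)\cdot\mathbf n>0\}.$$

In this section $\varphi=\frac\lambda2|x-x_0|^2$, $\rho=e^{2\varphi}$ and $\Gamma=\int_\Omega\rho F^\top F\,dx$. The outputs are the flux $y_0=\partial_{\mathbf n}w|_\Sigma$, with values in $L^2(\Sigma)^n$, and the $2m$ averages

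$$
y_1=\ell z:=\Gamma^{-1}\int_\Omega\rho F^\top(w_t+\kappa w)\,dx,\qquad
y_2=\int_\Omega F^\top A\big(\nabla\rho\cdot\nabla w+\tfrac12(\Delta\rho)w\big)dx.\tag{7.2}
$$

**Theorem 7.1.** Let $A$ be symmetric positive definite and $B$ arbitrary. Let $F\in H_0^1(\Omega;\mathbb R^{n\times m})$ have linearly independent columns. For every $\gamma>0$, $0<\alpha<\kappa$ and sufficiently large $\lambda$, these outputs admit a robust UIO of rate $\alpha$ for (7.1), for every $f$ satisfying (A3).

*Proof.* Define trajectories, $\zeta$ and $\theta=d-\dot y_1$ as before. Formula (3.4) becomes

$$
\Gamma\theta=\sum_j\int_\Omega\partial_j(\rho F)^\top A\,\partial_jw\,dx+\int_\Omega\rho F^\top\big((B-\kappa I)(v+Fy_1)-g\big)dx.\tag{7.3}
$$

The analogue of (3.5) is a bounded perturbation of the wave equation, so Lemma 3.1 holds. By admissibility of the normal trace [18, Section 7.1], the right-hand side of (3.6) also bounds $\|\partial_{\mathbf n}w\|$. Proposition 3.2 is unchanged, and it remains to prove (3.7).

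*Step 1: the weight.* An orthogonal change of components makes $A$ diagonal, with entries in $[c^2,\bar c^2]$. Let $0<r_-\le|x-x_0|\le r_+$ on $\Omega$. Put $L=3\bar cr_+$ and choose $\eta>0$ with

$$3\eta\le c^2,\qquad5\eta L^2\le c^4r_-^2.$$

For $T\ge T_0:=L/\eta$, define

$$\psi=\sigma(t-T)-\tfrac12\eta\lambda(t-T+T_0)_+^2,\qquad \alpha<\sigma<\kappa.$$

Let $W=e^{\varphi+\psi}$ and $Q=Ww$, and define $\mathcal E$ as in Theorem 4.1. We have $-\eta\lambda\le\psi''\le0$, and $|\psi'|\le L\lambda$ for large $\lambda$.

*Step 2: the Carleman identity.* We use the standard splitting of the conjugated wave operator; compare [2]. For a component with diagonal entry $a$, set $b=\psi'^2-a|\nabla\varphi|^2$ and

$$
\mathcal P_1Q=Q_{tt}-a\Delta Q+bQ,\qquad
\mathcal P_2Q=-2\psi'Q_t+2a\nabla\varphi\cdot\nabla Q+(a\Delta\varphi-2\eta\lambda)Q.
$$

Integration by parts gives

$$
\begin{aligned}
\iint\mathcal P_1Q\,\mathcal P_2Q={}&\iint\Big[(\psi''+2\eta\lambda)Q_t^2+a(2a\lambda+\psi''-2\eta\lambda)|\nabla Q|^2\Big]\\
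&+\iint\Big[2a^2\lambda|\nabla\varphi|^2+2\psi'^2\psi''+b(\psi''-2\eta\lambda)\Big]Q^2\\
&-a^2\int_0^T\!\!\int_{\partial\Omega}\partial_{\mathbf n}\varphi\,|\partial_{\mathbf n}Q|^2+H(T)-H(0),
\end{aligned}
$$

where

$$
H=\int_\Omega\Big[-\psi'\big(Q_t^2+a|\nabla Q|^2+bQ^2\big)+2aQ_t\nabla\varphi\cdot\nabla Q+(a\Delta\varphi-2\eta\lambda)QQ_t\Big]dx.
$$

The three interior coefficients are at least $\eta\lambda$, $c^4\lambda$ and $c^4r_-^2\lambda^3$, respectively.

For large $\lambda$ we have $-\psi'(T)\ge2\bar cr_+\lambda\ge2\sqrt a\,|\nabla\varphi|$, and hence $b\ge\frac34\psi'^2$ at $t=T$. The first mixed term in $H(T)$ is bounded by $\frac12|\psi'|(Q_t^2+a|\nabla Q|^2)$. The second is bounded by $\frac12|\psi'|Q_t^2+C\lambda Q^2$. Thus $H(T)\ge0$ for large $\lambda$.

The lateral term is nonnegative outside $\Sigma$. Its part on $\Sigma$, and $H(0)$, are bounded in modulus by $C_\lambda\mathcal E$. Summing over the components gives

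$$
\langle\mathcal P_1Q,\mathcal P_2Q\rangle\ge c_0\mathcal I-C_\lambda\mathcal E,\qquad
\mathcal I=\lambda\|Q_t\|^2+\lambda\|\nabla Q\|^2+\lambda^3\|Q\|^2,\tag{7.4}
$$

with $c_0>0$ independent of $\lambda$ and $T$.

*Step 3: trajectories with $y_1=0$.* Here $\zeta=z$ and $d=\theta$. The equation reads

$$
\mathcal P_1Q+\mathcal P_2Q=Wg+WFd-B(Q_t-\psi'Q)-(2\eta\lambda-\psi'')Q.\tag{7.5}
$$

The last two terms have squared norm at most $C\mathcal I/\lambda$. The function $\omega(t)=\int_\Omega\rho F^\top w\,dx$ satisfies $\dot\omega=-\kappa\omega$, so $\|e^\psi\omega\|^2\le C_\lambda\mathcal E$. By the choice of $y_2$,

$$\int_\Omega WF^\top\mathcal P_2Q\,dx=e^{2\psi}\big[y_2-2\psi'\dot\omega-2(\psi'^2+\eta\lambda)\omega\big].$$

Also, (7.3) gives $\|e^\psi d\|^2\le C_\lambda(\mathcal I+\|Wg\|^2)$. Therefore

$$|\langle WFd,\mathcal P_2Q\rangle|\le C_\lambda\|e^\psi d\|\,\mathcal E^{1/2}\le\tfrac14c_0\mathcal I+\|Wg\|^2+C_\lambda\mathcal E.$$

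Pair (7.5) with $\mathcal P_2Q$, and use (7.4) and Young's inequality. For large $\lambda$ this yields

$$\mathcal I\le C_0\|Wg\|^2+C_\lambda\mathcal E,$$

with $C_0$ independent of $\lambda$ and both constants independent of $T$. This contains (4.2), and the averaging argument at the end of the proof of Theorem 4.1 gives (4.3). Hence (4.8) holds for trajectories with $y_1=0$.

*Step 4: general trajectories.* Fix $T$ such that $2(R+1)\delta<e^{-\alpha T}$. Write $z=z'+z''$, where $z'$ is the trajectory of Lemma 3.1 with data $\zeta(0)$, $g$ and $y_1=0$. Then

$$\sup_{[0,T]}\|\zeta''\|_X+\|y''\|\le C_T\|y_1\|.$$

Apply (4.8) to $z'$ and enlarge $M$, keeping $\delta$ fixed. We obtain

$$2\gamma\|Ww\|\le\tfrac12\mathcal N+C_T\|y\|\le\mathcal N,\qquad\|\zeta(T)\|_X\le R\,\mathcal N+C_T\|y\|\le(R+1)\mathcal N.$$

Proposition 3.2 completes the proof. ∎

## 8. Example

The example in [10] has $n=2$, $m=1$ and

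$$
A=2I,\qquad B=4I,\qquad C_1=\begin{bmatrix}0&1/4\\1/4&0\end{bmatrix},\qquad F=\begin{bmatrix}0.1\\-0.1\end{bmatrix}.
$$

With zero known input, its stiffness term and nonlinearity combine to

$$f(w)=-4.5\,w+k(\sin w_1,\sin w_2)^\top,$$

where $k=0.1$ in [10]. For $k>4.5$ and $d=0$, there are several constant equilibria. The observer of [10] is then a copy of the plant and can remain at the wrong one.

Here $\Lambda=\sqrt2\,I$ and $K=2I$. The characteristic variables are damped at rate $2$, a round trip takes time $\sqrt2$, and the largest reflection factor is $(4+\sqrt2)/(4-\sqrt2)$. Interior coupling between opposite velocities does not change the essential growth bound [15]. Hence

$$\omega_{\rm ess}=-2+\frac1{\sqrt2}\log\frac{4+\sqrt2}{4-\sqrt2}\approx-1.477.$$

By Theorem 4.3, for every $k$ there are $\lambda$ and $\varepsilon$ such that the three averages

$$
\int_0^\varepsilon w_1\,dx,\qquad\int_0^\varepsilon w_2\,dx,\qquad\int_0^1e^{\lambda(2-x)^2}\big(\partial_t-\sqrt2\,\partial_x+2\big)(w_1-w_2)\,dx
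$$

admit a robust UIO of rate $1.4$. With two boundary sensors in place of the first two averages, every rate is attainable. By Theorem 6.1, two sensors cannot serve all nonlinearities satisfying (A3) once $\gamma\ge2\pi^2$.

## 9. Conclusion

For $n$ coupled one-dimensional wave equations with $m$ unknown inputs, under (A1)–(A3), $n+m$ sensors suffice for robust exponential state estimation. The Lipschitz constant determines the weight in the sensors but does not increase their number. For large Lipschitz constants this number is minimal among sensors of the form (6.1). Finitely many bounded linear sensors suffice for the whole class exactly when the essential growth bound is negative.

The constants of the observer are large, and Theorem 5.1 shows that exponential growth in $\sqrt\gamma$ is unavoidable with a fixed number of linear sensors. The optimal growth remains open, as does the question of whether $2m$ can be reduced to $m$ in Theorem 7.1.
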